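# When Does Topic Modeling Need Debiasing? Bias Cancellation and a Sharp Threshold for Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the joint maximum likelihood estimator (MLE) in the probabilistic latent semantic indexing (pLSI) model, with $n$ documents of length $N$, a vocabulary of size $p$, and a fixed number of topics. Every document carries its own parameter, so classical theory predicts a relative bias of order $1/N$ in the word-topic matrix. We show that this term cancels, and we compute the bias that remains, which has order $1/N^2$. For sparse models with anchor words, the global MLE recovers the supports of both factors exactly. Its uncorrected confidence intervals are valid, and as short as if the topic weights were known, when $n=o(pN^3)$. This threshold is sharp, and $p$ may be much larger than $N$. Estimating the weights from only part of each document destroys the cancellation and lowers the threshold to $pN$. A jackknife extends validity to $n\le pN^{4-\epsilon}$.

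**KEYWORDS:** Confidence intervals; Empirical likelihood; Incidental parameters; Nonnegative matrix factorization; Topic modeling

## 1. Introduction

In the pLSI model (Hofmann 1999), the expected word frequencies of a corpus factor as $D^*=AW$, with a word-topic matrix $A\in\mathbb R^{p\times K}$ and a topic-document matrix $W\in\mathbb R^{K\times n}$. Wu, Zhang, and Cai (2022) construct confidence intervals for the entries of both factors. They start from a pilot estimate of $A$, fit $W$ by likelihood on half of each document, and refit $A$. They point out that their procedure, unlike those for sparse regression, has no debiasing step.

Their explanation is that multinomial likelihoods produce sparsity without shrinkage. There is, however, a second source of bias. Each column of $W$ is estimated from only $N$ words, and more documents do not reduce this error. This is the incidental parameter problem of Neyman and Scott (1948). It normally causes a relative bias of order $1/N$. The relative standard error of an entry of $A$ is $\sqrt{p/(nN)}$, so one expects uncorrected intervals to fail at $n\asymp pN$.

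We therefore ask how large a corpus can be before debiasing becomes necessary. For a split-sample refit, the answer is indeed $pN$. For the MLE, which uses every word to estimate both factors, it is $pN^3$. Noise in the fitted weights attenuates the topics, reuse of the words overfits them, and the two effects cancel at first order.

### 1.1. Related Work

Rates for estimating $A$ are well understood for anchor-based methods (Bing, Bunea, and Wegkamp 2020; Ke and M. Wang 2024), including when $N\ll p$ (Ke and J. Wang 2024). Less is known about likelihood methods. Bing et al. (2022) treat the MLE of one column of $W$, given $A$ or an estimate of it. They prove exact sparsity through the Karush–Kuhn–Tucker (KKT) conditions, an idea we apply to both factors. Chen et al. (2023) bound the error of an integrated-likelihood estimator, but their bound does not decrease with $n$.

The intervals of Wu, Zhang, and Cai (2022) require $p\le N^{3/4}$. In the related admixture model, Heinzel (2025) proves central limit theorems when all but finitely many parameters are known. Jiang (2026) develops moment-based inference at fixed $p$ and $N$, assuming Dirichlet weights. We know of no earlier limit distribution for the joint pLSI estimator.

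For incidental parameter bias and its correction, see Sartori (2003), Hahn and Newey (2004), and Dhaene and Jochmans (2015). Limit theory for generalized factor models (Wang 2022) imposes the analogue of $n=o(pN)$. The leading bias is known to vanish in some other models, such as log-linear Poisson panels with exogenous regressors (Fernández-Val and Weidner 2016). Our calculation rests on the fact that the likelihood of one document has the form of a dual empirical likelihood (Mykland 1995). The cancellation is a relative of the small higher-order bias of empirical likelihood found by Newey and Smith (2004).

### 1.2. Contribution

The main result is an entrywise expansion of the global MLE, with an explicit bias of order $N^{-2}$. It yields exact support recovery, an $\ell_1$ rate without logarithmic factors, and efficient confidence intervals. Together with its two companions, it gives the following picture.

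| Estimator | Relative bias | Intervals valid for |
|---|---|---|
| Split-sample refit | $N^{-1}$ | $n=o(pN)$, sharp |
| MLE | $N^{-2}$ | $n=o(pN^3)$, sharp |
| Jackknifed MLE | at most $N^{-5/2+o(1)}$ | $n\le pN^{4-\epsilon}$ |

The weights are deterministic, and $p$ may be any fixed power of $N$. On the other hand, we keep $K$ fixed and require a positive fraction of anchor words, so our assumptions do not contain those of Wu, Zhang, and Cai (2022).

### 1.3. Organization

Sections 2 and 3 define the model and the estimators. Section 4 gives the expansions, Section 5 treats confidence intervals, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Problem Formulation

### 2.1. Notations

The Euclidean norm is $|x|$. For $S\subset[K]$, $\mathbb R^S$ is the space of vectors supported on $S$, and $x_S$ is the projection of $x$ onto it. Let $\mathcal L_1(\hat A,A)=\sum_{j,k}|\hat A_{jk}-A_{jk}|$. Put
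$$m=\frac{nN}{p},\qquad \nu=n+p+N,\qquad \zeta=\min(n,p,N,m)^{-1/2}.$$
Thus $m$ is the average number of occurrences of a word.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\nu^{-C})$ for every $C$. Following Erdős, Knowles, and Yau (2013), we write $X\prec x$ or $X=O_\prec(x)$ if $|X|\le\nu^\epsilon x$ w.o.p. for every $\epsilon>0$, uniformly in all indices. Constants $c,C$ depend only on $K$, on $c_0$ below, and on the splitting fraction when there is one.

### 2.2. Model Setup

Fix $K\ge2$. The columns of $A$, and the columns $w_i$ of $W$, are probability vectors. Document $i$ consists of $N$ independent draws from $Aw_i$, and documents are independent. The matrix $D$ records the relative frequencies. We rescale by
$$a_j=pA_{j,\cdot}^\top,\qquad Y_{ji}=pD_{ji},\qquad q_{ji}=\mathbb EY_{ji}=a_j\cdot w_i .$$
Let $T_j=\operatorname{supp}(a_j)$ and $S_i=\operatorname{supp}(w_i)$. A primed sum runs only over terms with $q_{ji}>0$. The following assumptions are in force throughout, with a constant $c_0>0$.

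*Assumption 1.* Each $T_j$ is nonempty. The nonzero entries of all $a_j$ and $w_i$ lie in $[c_0,1/c_0]$.

*Assumption 2.* For each $k$, the set $P_k=\{j:T_j=\{k\}\}$ of anchor words has at least $c_0p$ elements.

*Assumption 3.* For every $j$ and every $x\in\mathbb R^{T_j^c}$, we have $n^{-1}\sum_{i:q_{ji}=0}(x\cdot w_i)^2\ge c_0|x|^2$.

*Assumption 4.* $\nu\to\infty$ and $\min(n,p,N,m)\ge\nu^{c_0}$.

Assumption 3 is where document sparsity enters: the documents that cannot contain a word must span the topics that exclude it. It is a quantitative form of the property used in the support screening of Wu, Zhang, and Cai (2022). It holds if each topic has a positive fraction of pure documents, but for $K\ge3$ it can hold without any.

Applying Assumptions 2 and 3 to anchor words gives
$$p^{-1}\sum_ja_ja_j^\top\succeq cI,\qquad G:=n^{-1}\sum_iw_iw_i^\top\succeq cI.\tag{1}$$

## 3. Methodologies

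### 3.1. Maximum Likelihood

Let $(\hat A,\hat W)$ be any maximizer of $\sum_{j,i}D_{ji}\log(AW)_{ji}$ over all pairs of column-stochastic matrices with inner dimension $K$. No anchor, support, or lower-bound constraint is imposed. This is Hofmann's estimator. Up to scaling, it is also Kullback–Leibler nonnegative matrix factorization (see Carbonetto et al. 2021).

### 3.2. Split-Sample Refitting

Fix $\lambda\in(0,1)$ with $\lambda N$ an integer. Let $w_i^\lambda$ be the MLE of $w_i$ from the first $\lambda N$ words of document $i$, given the true $A$ and $S_i$. Define the rows of $p\tilde A$ by
$$\tilde a_j=\arg\max_{b\in\mathbb R^{T_j},\,b\ge0}\ \frac1n{\sum_i}'\big\{Y_{ji}\log(b\cdot w_i^\lambda)-b\cdot w_i^\lambda\big\}.\tag{2}$$
For $\lambda=1/2$, this is an idealized form of Algorithm 3 of Wu, Zhang, and Cai (2022). The pilot and the supports are replaced by the truth, and the row totals come from whole documents.

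### 3.3. Jackknife

For even $N$, compute the MLEs $\hat A^{(1)},\hat A^{(2)}$ from the first and second halves of the documents. Match their columns to those of $\hat A$ by minimizing $\mathcal L_1$, and set
$$\hat A^J=\tfrac43\hat A-\tfrac16\big(\hat A^{(1)}+\hat A^{(2)}\big).$$
This is the split-panel jackknife of Dhaene and Jochmans (2015), with weights chosen for a bias of order $N^{-2}$.

## 4. Theoretical Results on Estimation

We first define the terms of the expansion. On $\mathbb R^{T_j}$, let
$$F_j=\frac1n{\sum_i}'\frac{(w_i)_{T_j}(w_i)_{T_j}^\top}{q_{ji}},\qquad \xi_j=F_j^{-1}\frac1n{\sum_i}'\Big(\frac{Y_{ji}}{q_{ji}}-1\Big)(w_i)_{T_j}.$$
By (1), the eigenvalues of $F_j$ lie in $[c,C]$. The centered vector $\xi_j$ is the leading error that one would incur if $W$ were known.

For document $i$, choose a matrix $L_i$ whose columns form a basis of $\{x\in\mathbb R^{S_i}:\mathbf 1\cdot x=0\}$. When $q_{ji}>0$, put $g_{ji}=L_i^\top a_j/q_{ji}$. Let $g$ be this vector evaluated at a random word of the document. Then $\mathbb Eg=0$, and we normalize $L_i$ so that $\mathbb Egg^\top=I$. By (1), $L_i$ and $g$ are bounded.

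For a function $f$, write $f^\perp(z)=f(z)-\mathbb Ef(g)-\mathbb E[f(g)g^\top]z$ for its residual after affine regression on $g$. Define
$$\tau[z]=\mathbb E[(g\cdot z)gg^\top],\qquad \rho(z)=|z|^2z-\tau[z]z,\qquad \psi(z)=z\cdot\rho^\perp(z).$$
Restoring the document index, set
$$u_j=\frac1n{\sum_i}'\big\{L_i\,\rho_i^\perp(g_{ji})-\psi_i^\perp(g_{ji})\,w_i\big\}_{T_j}.\tag{3}$$
Pure documents contribute zero.

Finally, give the space $\mathcal X=\prod_j\mathbb R^{T_j}\times\prod_i\mathbb R^{S_i}$ of pairs $x=(b,v)$ the Hilbert norm $\|x\|_2^2=p^{-1}\sum_j|b_j|^2+n^{-1}\sum_i|v_i|^2$. With $\bar b=p^{-1}\sum_jb_j$, let $H_0$ be the self-adjoint operator satisfying
$$\langle x,H_0x\rangle=\frac1{np}{\sum_{j,i}}'\frac{(b_j\cdot w_i+a_j\cdot v_i)^2}{q_{ji}}+|\bar b|^2 .$$
This is the Fisher information plus a term that fixes the scale of the topics. It is invertible by Lemma A.4. Define $\beta$ by
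$$(\beta,\gamma)=H_0^{-1}(u,0).$$
It depends on $(A,W)$ but not on $N$.

### 4.1. Expansions and Upper Bounds

**Theorem 4.1.** *W.o.p., after relabeling the topics, every MLE has the same supports as $A$ and $W$. With $\varrho=\zeta m^{-1/2}+N^{-5/2}$, uniformly in $j$ and $i$,*
$$\hat a_j-a_j=\xi_j+N^{-2}\beta_j+O_\prec(\varrho),\tag{4}$$
$$\hat w_i-w_i=p^{-1}{\sum_j}'Y_{ji}L_ig_{ji}+O_\prec(N^{-1}+\varrho).\tag{5}$$
*Moreover, $\max_j|\beta_j|\le C$ and $\sum_j|\beta_j|^2\asymp\sum_j|u_j|^2$.*

**Corollary 4.1.** *We have $\mathcal L_1(\hat A,A)=O_P\big(\sqrt{p/(nN)}+N^{-2}\big)$. The rescaled rows of the jackknife estimator satisfy $\hat a_j^J-a_j=\xi_j+O_\prec(\varrho)$.*

The rate $\sqrt{p/(nN)}$ is the minimax lower bound of Ke and M. Wang (2024). The split-sample refit behaves differently, even though it is given the true $A$ as its pilot.

**Theorem 4.2.** *Let $\beta_j^{\rm sp}=F_j^{-1}n^{-1}\sum_i'(|g_{ji}|^2w_i-L_ig_{ji})_{T_j}$. Then*
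$$\tilde a_j-a_j=\xi_j+\frac{1-\lambda}{\lambda N}\,\beta_j^{\rm sp}+O_\prec\big(\zeta m^{-1/2}+N^{-3/2}\big).$$

*Remark 1.* Here is the intuition for the cancellation. Write a fitted weight vector as $w+L\theta$. An occurrence of a word with $g=z$ enters the score for $A$ through $(w+L\theta)/(1+\theta\cdot z)$. Noise in $\theta$, with covariance $I/N$, shifts the mean of this ratio by $(|z|^2w-Lz)/N$. If the word was itself used to fit $\theta$, it moves $\theta$ by $z/N$. This shifts the ratio by $(Lz-|z|^2w)/N$, exactly the opposite amount. A held-out word receives only the first shift.

*Remark 2.* Formally, $u$ is half the gradient in $a$ of the average Bartlett factor $\frac12\mathbb E|g|^4-\frac13\|\mathbb Eg^{\otimes3}\|^2$ of empirical likelihood (DiCiccio, Hall, and Romano 1991). Our proof is a direct calculation and does not use this interpretation.

### 4.2. Lower Bounds

The following model shows that neither bias vanishes in general.

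*Example 1.* Let $K=2$, $4\mid p$ and $3\mid n$. Take $a_j=(1+x_j,1-x_j)$, where $x_j$ takes each of the values $\pm1,\pm\frac12$ for a quarter of the words. Let $w_i$ equal each of $(1,0)$, $(0,1)$, $(\frac12,\frac12)$ for a third of the documents. Assumptions 1–3 hold.

**Theorem 4.3.** *In Example 1, $\beta_j=\beta_j^{\rm sp}=0$ for anchor words. For $x_j=\pm\frac12$,*
$$\beta_j=\mp\tfrac{36}{125}(1,-1),\qquad \beta_j^{\rm sp}=\mp\tfrac3{10}(1,-1).$$
*In particular, if $n/(pN^3)\to\infty$, then $N^2\mathcal L_1(\hat A,A)\to36/125$ in probability.*

Beyond $n\asymp pN^3$, additional documents no longer improve the MLE in this example.

## 5. Statistical Inference for A and W

For $k\in T_j$, define
$$\sigma_{jk}^2=\frac{(F_j^{-1})_{kk}}{mp^2}=\Big[\Big(N{\sum_i}'\frac{(w_i)_{T_j}(w_i)_{T_j}^\top}{D^*_{ji}}\Big)^{-1}\Big]_{kk}.$$
Let $\hat\sigma_{jk}$ be the same expression evaluated at $(\hat A,\hat W)$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile.

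**Theorem 5.1.** *Suppose $A_{jk}>0$. An interval of half-length $z_{\alpha/2}\hat\sigma_{jk}$ covers $A_{jk}$ with probability tending to $1-\alpha$ in each of the following cases:*

1. *it is centered at $\hat A_{jk}$ and $n=o(pN^3)$;*
2. *it is centered at $\tilde A_{jk}$ and $n=o(pN)$;*
3. *it is centered at $\hat A^J_{jk}$ and $n\le pN^{4-\epsilon}$ for some fixed $\epsilon>0$.*

*The first two conditions are sharp. In Example 1 with $x_j=\frac12$, if $n/(pN^3)\to\kappa<\infty$, then*
$$\frac{\hat A_{j1}-A_{j1}}{\hat\sigma_{j1}}\ \Rightarrow\ \mathcal N\Big(-\frac{36}{125}\sqrt{\frac{8\kappa}{27}},\,1\Big).$$
*If $n/(pN)\to\kappa<\infty$, the same holds for $\tilde A_{j1}$, with $3(1-\lambda)/(10\lambda)$ in place of $36/125$. In either case, coverage tends to zero when $\kappa=\infty$.*

*Remark 3.* These intervals have oracle length. Suppose $W$ and the support of $A$ are known. Under the column-sum constraints, the Cramér–Rao bound for $a_j$ is
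$$m^{-1}\Big\{F_j^{-1}-F_j^{-1}\Big(\sum_lF_l^{-1}\Big)^{-1}F_j^{-1}\Big\},$$
where each $F_l^{-1}$ is padded with zeros. By Assumption 2, this equals $m^{-1}\{F_j^{-1}+O(1/p)\}$.

**Theorem 5.2.** *If $n\gtrsim p$, $|S_i|\ge2$ and $k\in S_i$, then*
$$\frac{\sqrt N(\hat w_{ik}-w_{ik})}{\{(\hat M_i^{-1})_{kk}-\hat w_{ik}^2\}^{1/2}}\Rightarrow\mathcal N(0,1),$$
*where $\hat M_i$ is the plug-in version of $M_i=p^{-1}\sum_j'(a_j)_{S_i}(a_j)_{S_i}^\top/q_{ji}$, inverted on $\mathbb R^{S_i}$.*

## 6. Discussion

The gap between the two thresholds matters most for short texts. With $p=10^4$ and $N=30$, we have $pN=3\times10^5$ and $pN^3=2.7\times10^8$. The CORD-19 corpus analyzed by Wu, Zhang, and Cai (2022) lies far below both thresholds, although their asymptotic conditions allow $n\gg pN$. Theorem 4.2 concerns the idealized refit (2), and we make no formal claim about their algorithm with its estimated pilot.

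Our results are asymptotic, and we do not give an algorithm guaranteed to find the global maximizer. We also do not cover growing $K$, very unequal word frequencies, or weights close to zero. With few anchor words, the fitted weights need not stay on the correct face of the simplex, and the bias may then have a different order.

## Appendix: Proofs

### A.1. Concentration

**Lemma A.1.** *Let $h$ be a bounded deterministic array, and put $\Xi_{ji}=h_{ji}(Y_{ji}-q_{ji})$. Then*
$$\frac1p\sum_j\Xi_{ji}\prec N^{-1/2},\qquad \frac1n\sum_i\Xi_{ji}\prec m^{-1/2},\qquad \frac1{np}\sum_{j,i}\Xi_{ji}\prec(pm)^{-1/2},$$
$$\|\Xi\|_{\rm op}\prec\zeta\sqrt{np},\qquad Y_{ji}\prec1+\frac pN,\qquad \frac1p\sum_j(Y_{ji}-q_{ji})^2\prec\frac pN .$$

*Proof.* Decompose over the $nN$ independent words. The first and third bounds follow from Hoeffding's inequality. The second and fifth follow from Bernstein's inequality, since $D^*_{ji}\le C/p$.

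For the fourth, apply the rectangular matrix Bernstein inequality (Tropp 2012). A sum of independent centered $p\times n$ matrices, each of norm at most $R$ and with both variance matrices of the sum of norm at most $s^2$, has norm $\prec s+R$. Here $R\le Cp/N$ and $s^2\le C(p^2+np)/N$.

The last bound follows from $\mathbb E|D_{\cdot i}-D^*_{\cdot i}|\le N^{-1/2}$ and the bounded differences inequality. ∎

In particular, all row and column averages of $Y$ are bounded w.o.p.

### A.2. The Bias Calculation

Fix a document and drop its index. Let $g_1,\dots,g_N$ be the vectors $g$ of its words. Since $a_j\cdot(w+L\theta)=q_{ji}(1+\theta\cdot g_{ji})$, its log-likelihood at the true $A$ is $\sum_t\log(1+\theta\cdot g_t)$ up to a constant.

Let $\theta$ be the least-norm maximizer over a small fixed ball on which $w+L\theta\ge w/2$, and put $w^\circ=w+L\theta$. W.o.p., also conditionally on $g_1$, the averaged objective is strongly concave on the ball and its gradient at zero is $\prec N^{-1/2}$. Thus $\theta\prec N^{-1/2}$, $w^\circ$ is the MLE given $A$ and $S_i$, and
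$$\frac1N\sum_t\frac{g_t}{1+\theta\cdot g_t}=0,\qquad \frac1N\sum_t\frac1{1+\theta\cdot g_t}=1.\tag{6}$$
All variables whose expectations we take are polynomially bounded, so exceptional events are negligible.

**Lemma A.2.** *If $q_{ji}>0$ and $z=g_{ji}$, then*
$$\mathbb E\Big[\Big(\frac{Y_{ji}}{a_j\cdot w^\circ}-1\Big)w^\circ\Big]=N^{-2}\big\{L\rho^\perp(z)-\psi^\perp(z)w\big\}+O_\prec(N^{-5/2}).$$

*Proof.* Define $\Phi(z)=\mathbb E[\theta/(1+\theta\cdot z)\mid g_1=z]$ on the support of $g$. The conditional mean of $1/(1+\theta\cdot z)$ is $1-z\cdot\Phi(z)$. By exchangeability, the expectation in the lemma therefore equals
$$L\{\Phi(z)-\mathbb E\theta\}-\{z\cdot\Phi(z)\}\,w.\tag{7}$$
We determine $\Phi$ up to an affine function, and then recover the affine part from (6).

*Step 1: leaving out one word.* Let $\theta_0$ be the analogue of $\theta$ for words $2,\dots,N$. W.o.p. it is a zero of $\Gamma(\vartheta)=-N^{-1}\sum_{t\ge2}g_t/(1+\vartheta\cdot g_t)$. Put $V=\Gamma'(\theta_0)^{-1}$, with $V=I$ on the exceptional event, and
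$$\bar g=\frac1N\sum_{t\ge2}g_t,\qquad R=\frac1N\sum_{t\ge2}\big(g_tg_t^\top-I-\tau[g_t]\big).$$
Both are centered and $\prec N^{-1/2}$, and they are uncorrelated with each other. Taylor expansion gives
$$\theta_0=\bar g-R\bar g+O_\prec(N^{-3/2}),\qquad V=I-R+\tau[\bar g]+O_\prec(N^{-1}).$$
Hence, for bounded $x$ and with errors $O_\prec(N^{-3/2})$,
$$\mathbb E\theta_0=0,\qquad \mathbb E\theta_0\theta_0^\top=I/N,\qquad \mathbb E[(\theta_0\cdot x)V]=\tau[x]/N.\tag{8}$$
The expected product of four such centered averages is the sum over pairings of products of covariances, up to $O(N^{-3})$. Since $R$ and $\bar g$ are uncorrelated, we obtain, with errors $O_\prec(N^{-5/2})$,
$$\mathbb E[\theta_0(\theta_0\cdot z)^2]=N^{-2}\tau[z]z,\qquad \mathbb E[\theta_0(\theta_0\cdot z)^3]=3N^{-2}|z|^2z.\tag{9}$$

*Step 2: restoring the word.* Condition on $g_1=z$, and put $\Delta=\theta-\theta_0$. By (6), $\Gamma(\theta)=z/\{N(1+\theta\cdot z)\}$, so $\Delta=z/N+O_\prec(N^{-3/2})$. Also $\Gamma(\theta)=V^{-1}\Delta-\tau[\Delta]\Delta+O_\prec(N^{-5/2})$. Solving for $\Delta$ gives
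$$\Delta=N^{-1}\{1-\theta_0\cdot z+(\theta_0\cdot z)^2\}Vz-N^{-2}\rho(z)+O_\prec(N^{-5/2}).$$
In particular, (8) yields $\mathbb E\Delta\theta_0^\top=N^{-2}(\tau[z]-zz^\top)+O_\prec(N^{-5/2})$.

Write $\equiv$ for equality up to an affine function of $z$ and an error $O_\prec(N^{-5/2})$. The law of $(\theta_0,V)$ does not depend on $z$. Substituting $\theta=\theta_0+\Delta$ and using (8) and (9), we find the conditional moments
$$\begin{aligned}
\mathbb E[\theta\mid z]&\equiv N^{-2}\{-\tau[z]z+|z|^2z-\rho(z)\}=0,\\
\mathbb E[\theta(\theta\cdot z)\mid z]&\equiv N^{-2}\{|z|^2z-2\rho(z)\},\\
\mathbb E[\theta(\theta\cdot z)^2\mid z]&\equiv N^{-2}\{\tau[z]z+3|z|^2z\},\\
\mathbb E[\theta(\theta\cdot z)^3\mid z]&\equiv 3N^{-2}|z|^2z.
\end{aligned}$$
Their alternating sum gives $\Phi(z)\equiv N^{-2}\rho(z)$. Thus, for some vector $b$ and matrix $B$,
$$\Phi(z)=b+Bz+N^{-2}\rho^\perp(z)+O_\prec(N^{-5/2}).$$

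*Step 3: the affine part.* Take expectations in (6), with and without a factor $\theta$. By exchangeability, up to negligible errors,
$$\mathbb E[\Phi(g)g^\top]=0,\qquad \mathbb E[gg^\top\Phi(g)]=0,\qquad \mathbb E\Phi(g)=\mathbb E\theta.$$
Up to $O_\prec(N^{-5/2})$, these give $B=0$, $b=-N^{-2}\mathbb E[g\psi(g)]$ and $\mathbb E\theta=b$. Substitute into (7), and note that $\mathbb E\psi(g)=0$. ∎

Now consider the score
$$U_j=\frac1n{\sum_i}'\Big(\frac{Y_{ji}}{a_j\cdot w_i^\circ}-1\Big)(w_i^\circ)_{T_j}.$$
The difference $U_j-F_j\xi_j$ is an average of independent terms, each bounded by $C(1+Y_{ji})|\theta_i|$. We have $\mathbb E(1+Y_{ji})^2\le C(1+p/N)$. After truncation, Bernstein's inequality bounds the deviation of this average from its mean by
$$O_\prec\Big(\sqrt{\frac{1+p/N}{nN}}+\frac{1+p/N}{n\sqrt N}\Big)=O_\prec(\zeta m^{-1/2}).$$
Lemma A.2 supplies the mean. Therefore
$$U_j=F_j\xi_j+N^{-2}u_j+O_\prec(\varrho).\tag{10}$$

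### A.3. Locating the Global Maximizer

**Lemma A.3.** *Fix $\eta>0$. W.o.p., after relabeling, every MLE has the correct supports and satisfies $\max_j|\hat a_j-a_j|\le\eta$ and $\max_i|\hat w_i-w_i|\le\eta$.*

*Proof.* *Step 1: the product.* We use a standard bracketing argument, as in Wong and Shen (1995). Round the entries of $\hat A$ and $\hat W$ up to multiples of $\nu^{-3}$. The resulting product $\bar D$ takes at most $\exp\{C(n+p)\log\nu\}$ values. Its column sums are at most $1+C\nu^{-2}$, and its likelihood is at least that of $D^*$.

For a fixed $\bar D$, put $h_i^2=\sum_j(\bar D_{ji}^{1/2}-D_{ji}^{*1/2})^2$. Markov's inequality for the square root of the likelihood ratio shows that this ratio is at least one with probability at most $\exp\{N\sum_i(C\nu^{-2}-h_i^2/2)\}$. A union bound gives $n^{-1}\sum_ih_i^2\prec\zeta^2$ for the rounded MLE. With $\varepsilon=\zeta^{1/2}$, it follows that w.o.p.
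$$\frac1{np}\sum_{j,i}|\hat a_j\cdot\hat w_i-q_{ji}|\le\varepsilon.\tag{11}$$

*Step 2: the factors, on average.* Define the bounded nonnegative matrix $B_{kl}=\sum_{j\in P_k}\hat A_{jl}\big/\sum_{j\in P_k}A_{jk}$. Summing over anchor words in (11) gives $n^{-1}\sum_i|B\hat w_i-w_i|\le C\varepsilon$. By (1), $B$ has a bounded inverse.

Fix $k$ and let $\hat G_k=n^{-1}\sum_{i:w_{ik}=0}\hat w_i\hat w_i^\top$. By Assumption 3, $B\hat G_kB^\top$, and hence $\hat G_k$, has $K-1$ eigenvalues at least $c$. By interlacing, at most one diagonal entry of $\hat G_k$ is below $c/2$. On the other hand,
$$\sum_lB_{kl}(\hat G_k)_{ll}\le n^{-1}\sum_{i:w_{ik}=0}(B\hat w_i)_k\le C\varepsilon.$$
So each row of $B$ has at most one entry above $C\varepsilon$. After relabeling, $B=\Lambda+O(\varepsilon)$, where $\Lambda$ is diagonal with a bounded inverse.

By (1), $n^{-1}\sum_i|x\cdot w_i|\ge c|x|$ for all $x$. Take $x=\Lambda^{-1}\mathbf 1-\mathbf 1$ and use $\mathbf 1\cdot\hat w_i=\mathbf 1\cdot w_i=1$ to get $\Lambda=I+O(\varepsilon)$. Then take $x=\hat a_j-a_j$, and use (11) and $p^{-1}\sum_j\hat a_j=\mathbf 1$. This gives
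$$n^{-1}\sum_i|\hat w_i-w_i|+p^{-1}\sum_j|\hat a_j-a_j|\le C\varepsilon.\tag{12}$$

*Step 3: from average to uniform error.* The MLE also maximizes $\sum_{j,i}\{Y_{ji}\log(b_j\cdot v_i)-b_j\cdot v_i\}$ over all nonnegative $(b,v)$. Indeed, optimizing the scale of each $v_i$ reduces this problem to the multinomial one. The KKT conditions are
$$\frac1p\sum_j\frac{Y_{ji}\hat a_{jk}}{\hat a_j\cdot\hat w_i}\le1,\qquad \frac1n\sum_i\frac{Y_{ji}\hat w_{ik}}{\hat a_j\cdot\hat w_i}\le\frac1n\sum_i\hat w_{ik},\tag{13}$$
with equality when $\hat w_{ik}>0$ and $\hat a_{jk}>0$, respectively. Terms with $Y_{ji}=0$ are omitted. In particular, $\hat a_j\cdot\sum_i\hat w_i=\sum_iY_{ji}$, so the $\hat a_j$ are uniformly bounded by (1) and (12).

Fix a small constant $\eta$. Suppose that $|\hat a_j-a_j|\le\eta$ outside a set $J$, and that document $i$ satisfies $p^{-1}\sum_{j\in J}Y_{ji}\le\eta$. We claim that $|\hat w_i-w_i|\le C\eta^{1/4}$.

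Put $q_j'=a_j\cdot\hat w_i+\sqrt\eta$. Multiply the first inequality in (13) by $w_{ik}$, sum over $k$, and discard the terms with $j\in J$. This gives $p^{-1}\sum_{j\notin J}Y_{ji}q_{ji}/q'_j\le1+C\eta$. Extending this last sum to all $j$ costs at most $C\sqrt\eta$. Replacing $Y$ by $q$ costs $o(1)$, by Lemma A.1 on a polynomially fine net of values of $\hat w_i$. Since $p^{-1}\sum_jq'_j=1+\sqrt\eta$, we obtain
$$\frac1p\sum_j\frac{(q_{ji}-q_j')^2}{q_j'}=\frac1p\sum_j\frac{q_{ji}^2}{q'_j}-1+\sqrt\eta\le C\sqrt\eta .$$
The claim now follows from (1).

The claim also holds with words and documents interchanged. Use the second inequality in (13) and $q'_i=\hat a_j\cdot w_i+\sqrt\eta$. The total mass $1$ is replaced by $Q=n^{-1}\sum_iq_{ji}$, because both $n^{-1}\sum_ia_j\cdot\hat w_i$ and $n^{-1}\sum_i\hat a_j\cdot w_i$ equal $Q+o(1)$.

Now let $J$ be any set with $|J|=o(p)$. The number of documents with $p^{-1}\sum_{j\in J}Y_{ji}>\eta$ is at most
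$$4\eta^{-2}p^{-2}\|Y-q\|_{\rm op}^2|J|\le\zeta n|J|/p .$$
The same bound holds in the other direction. By (12), the fraction of words with error above $\eta$ is initially $o(1)$. Each passage between words and documents multiplies the exceptional fraction by at most $\zeta\le\nu^{-c_0/2}$, and changes the tolerance from $\eta$ to $C\eta^{1/4}$. After a number of passages depending only on $c_0$, both exceptional sets are empty. The initial tolerance was arbitrary, so uniform consistency follows.

*Step 4: supports.* Nonzero entries are estimated as nonzero, by Step 3 and Assumption 1. If $k\notin S_i$, the left side of the first inequality in (13) is at most
$$p^{-1}{\sum_j}'a_{jk}+C\eta\le1-c_0^2+C\eta,$$
because the primed sum omits $P_k$. Hence $\hat w_{ik}=0$. If $k\notin T_j$, the slack in the second inequality is at least $n^{-1}\sum_{i:q_{ji}=0}w_{ik}-C\eta\ge c_0-C\eta$, by Assumption 3. Hence $\hat a_{jk}=0$. ∎

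### A.4. The Hessian

By Lemma A.3, w.o.p. the MLE is a stationary point in $\mathcal X$ of
$$\ell(b,v)=\frac1{np}{\sum_{j,i}}'\{Y_{ji}\log(b_j\cdot v_i)-b_j\cdot v_i\}-\tfrac12|\bar b-\mathbf 1|^2 .$$
Let $H=-\nabla^2\ell(a,w)$, with derivatives taken in the inner product of $\mathcal X$. For $x=(b,v)$ and $d_{ji}=b_j\cdot w_i+a_j\cdot v_i$,
$$\begin{aligned}
(Hx)_j&=\Big[\bar b+\frac1n{\sum_i}'\Big\{\frac{Y_{ji}d_{ji}}{q_{ji}^2}w_i-\Big(\frac{Y_{ji}}{q_{ji}}-1\Big)v_i\Big\}\Big]_{T_j},\\
(Hx)_i&=\Big[\frac1p{\sum_j}'\Big\{\frac{Y_{ji}d_{ji}}{q_{ji}^2}a_j-\Big(\frac{Y_{ji}}{q_{ji}}-1\Big)b_j\Big\}\Big]_{S_i}.
\end{aligned}\tag{14}$$
Thus $\mathbb EH=H_0$. Let $\|x\|_\infty$ be the largest norm of a block of $x$. We use the same symbols for the induced operator norms.

**Lemma A.4.** *The norms $\|H_0\|_2$, $\|H_0^{-1}\|_2$ and $\|H_0^{-1}\|_\infty$ are bounded. W.o.p., so is $\|H^{-1}\|_\infty$.*

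*Proof.* The bound on $\|H_0\|_2$ is immediate. Put $s^2=\langle x,H_0x\rangle$. If $q_{ji}=0$, then $T_j\cap S_i=\emptyset$ and $d_{ji}=0$. Hence $(np)^{-1}\sum_{j,i}d_{ji}^2\le Cs^2$.

With $B=G^{-1}n^{-1}\sum_iw_iv_i^\top$, we have $b_j+Ba_j=G^{-1}n^{-1}\sum_id_{ji}w_i$. Therefore $p^{-1}\sum_j|b_j+Ba_j|^2\le Cs^2$. For $j\in P_k$ and $l\ne k$, coordinate $l$ of $b_j+Ba_j$ is $B_{lk}a_{jk}$, so $|B_{lk}|\le Cs$. Averaging over all $j$ gives $|\bar b+B\mathbf 1|\le Cs$, which bounds the diagonal of $B$ too. Thus $p^{-1}\sum_j|b_j|^2\le Cs^2$, and then (1) gives $n^{-1}\sum_i|v_i|^2\le Cs^2$. This bounds $\|H_0^{-1}\|_2$.

Next write $H_0=\mathcal D+\mathcal P$, where $\mathcal D$ is block diagonal with blocks $F_j$ and $M_i$. These blocks have bounded inverses, and (14) shows that $\|\mathcal Px\|_\infty\le C\|x\|_2$. So
$$\|x\|_\infty\le C(\|H_0x\|_\infty+\|x\|_2)\le C\|H_0x\|_\infty .$$

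Finally, let $\mathcal E=H_0^{-1}(H_0-H)$. Lemma A.1 gives $\|\mathcal E\|_2\le\zeta^{1/2}$ and $\|\mathcal E\|_\infty\le C$ w.o.p. Since $\|x\|_\infty\le\sqrt\nu\|x\|_2$,
$$\|\mathcal E^r\|_\infty\le\min\{C^r,\ C\sqrt\nu\,\zeta^{r/2}\}.$$
Use the first bound for $r\le2/c_0$ and the second for larger $r$. The series $H^{-1}=\sum_{r\ge0}\mathcal E^rH_0^{-1}$ is then bounded in $\|\cdot\|_\infty$. ∎

### A.5. Proofs of the Main Results

*Proof of Theorem 4.1.* Support recovery is Lemma A.3. Let $\delta=(\hat a-a,\hat w-w^\circ)$. By (6), $\nabla\ell(a,w^\circ)=(U,0)$. Hence $\bar H\delta=(U,0)$, where $\bar H$ is the average of $-\nabla^2\ell$ along the segment from $(a,w^\circ)$ to $(\hat a,\hat w)$.

The row and column averages of $Y$ are bounded. So the Hessian is Lipschitz in $\|\cdot\|_\infty$ on a fixed neighborhood of the truth, and
$$\|\bar H-H\|_\infty\le C\big(\|\delta\|_\infty+\max_i|w_i^\circ-w_i|\big).$$
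By Lemma A.3, the right side is below any fixed constant w.o.p. Lemma A.4 and (10) then give $\|\delta\|_\infty\prec m^{-1/2}+N^{-2}$. Inserting this bound in the last display yields
$$H\delta=\big((F_j\xi_j)_j,0\big)+N^{-2}(u,0)+O_\prec(\varrho)\tag{15}$$
in $\|\cdot\|_\infty$. We now identify approximate preimages of the two leading terms.

The vector $(\beta,\gamma)$ is deterministic, and it is bounded by Lemma A.4. So Lemma A.1 gives $H(\beta,\gamma)=(u,0)+O_\prec(m^{-1/2}+N^{-1/2})$.

Next we claim that $H(\xi,0)=((F_j\xi_j)_j,0)+O_\prec(\zeta m^{-1/2})$. By Lemma A.1, $\xi_j\prec m^{-1/2}$, and $p^{-1}\sum_jh_j\xi_j\prec(pm)^{-1/2}$ for bounded deterministic $h$. With (14), this proves the claim for the word blocks. For the document blocks, it remains to bound sums of the form
$$p^{-1}\sum_jh_{ji}(Y_{ji}-q_{ji})\xi_j .$$
Let $\xi_j^{(i)}$ be $\xi_j$ with the summand of document $i$ removed. With $\xi_j^{(i)}$ in place of $\xi_j$, the sum is $\prec(Nm)^{-1/2}$, by Hoeffding's inequality conditionally on the other documents. The replacement costs at most $C(np)^{-1}\sum_j(Y_{ji}-q_{ji})^2\prec m^{-1}$. This proves the claim.

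Applying $H^{-1}$ to (15) now gives
$$\delta=(\xi,0)+N^{-2}(\beta,\gamma)+O_\prec(\varrho).$$
This is (4). It also gives (5), because $\theta_i=p^{-1}\sum_j'Y_{ji}g_{ji}+O_\prec(N^{-1})$. Finally, $\|(\beta,0)\|_2\le C\|(u,0)\|_2$ by Lemma A.4. The reverse inequality follows from
$$\langle(\beta,0),(u,0)\rangle=\langle H_0^{-1}(u,0),(u,0)\rangle\ge c\|(u,0)\|_2^2.\qquad∎$$

*Proof of Corollary 4.1.* The rate follows from (4) and $\mathbb E|\xi_j|^2\le C/m$. For the jackknife, apply (4) to each half. The two linear terms average to $\xi_j$, and each half has bias $4N^{-2}\beta_j$. The combined bias is $(\frac43-\frac86)N^{-2}\beta_j=0$. ∎

*Proof of Theorem 4.2.* W.o.p. $w_i^\lambda=w_i+L_i\theta_i$, where $\theta_i$ is defined as in Section A.2 from $\lambda N$ words. Split the score of (2) at $a_j$ into the contributions of those words and of the remaining ones, with weights $\lambda$ and $1-\lambda$. The first has mean $O(N^{-2})$ by Lemma A.2. For the second, independence and (8) give the per-document mean
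$$\mathbb E\Big[\Big(\frac1{1+\theta_i\cdot g_{ji}}-1\Big)(w_i+L_i\theta_i)\Big]=\frac{|g_{ji}|^2w_i-L_ig_{ji}}{\lambda N}+O_\prec(N^{-3/2}).$$
The fluctuation bound preceding (10) applies unchanged. So the score equals
$$F_j\Big(\xi_j+\frac{1-\lambda}{\lambda N}\beta_j^{\rm sp}\Big)+O_\prec(\zeta m^{-1/2}+N^{-3/2}).$$
The objective is concave. Near $a_j$, its negative Hessian is $F_j+O(|b-a_j|)+O_\prec(m^{-1/2}+N^{-1/2})$. Thus $\tilde a_j$ is interior and $\tilde a_j-a_j\prec m^{-1/2}+N^{-1}$. Expanding the score equation completes the proof. ∎

*Proof of Theorem 4.3.* Only the mixed documents contribute to the biases. For them $q_{ji}=1$, and $x$ is uniform on $\{\pm1,\pm\frac12\}$, with $s^2:=\mathbb Ex^2=5/8$ and $\mathbb Ex^4=17/32$. Take $L=(1,-1)^\top/(2s)$, so that $g=x/s$ and $\tau=0$. With $f(x)=x^3-\frac{17}{20}x$, we get $\rho^\perp=f(x)/s^3$ and $\psi^\perp=xf(x)/s^4$. Hence, with $x=x_j$,
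$$u_j=\frac{f(x)}{6s^4}(1-x,-1-x)_{T_j},\qquad F_j\beta_j^{\rm sp}=-\frac{x}{6s^2}(1-x,-1-x)_{T_j}.$$
Both vanish for anchor words. For the other words, $F_j(1,-1)^\top=(1-x,-1-x)^\top/\{3(1-x^2)\}$. Therefore
$$F_j^{-1}u_j=\frac{(1-x^2)f(x)}{2s^4}(1,-1),\qquad \beta_j^{\rm sp}=-\frac{(1-x^2)x}{2s^2}(1,-1).$$
The vectors $b_j=F_j^{-1}u_j$ have mean zero and are orthogonal to $(\frac12,\frac12)$. By (14) with $Y=q$, they satisfy $H_0(b,0)=(u,0)$, so $\beta=b$. Setting $x=\pm\frac12$ gives the stated values. The limit of the loss follows from (4). ∎

*Proof of Theorem 5.1.* The vector $\sqrt m\,\xi_j$ is a sum of $nN$ independent centered terms of size $O(m^{-1/2})$. Its covariance is $F_j^{-1}+O(1/p)$. By the Lindeberg theorem, $\xi_{jk}/(p\sigma_{jk})\Rightarrow\mathcal N(0,1)$. Lemma A.3 gives $\hat\sigma_{jk}/\sigma_{jk}\to1$ in probability.

All assertions now follow from the results of Section 4, since
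$$\frac{\sqrt m}{N}=\sqrt{\frac n{pN}},\qquad \frac{\sqrt m}{N^2}=\sqrt{\frac n{pN^3}},\qquad \frac{\sqrt m}{N^{5/2}}=\sqrt{\frac n{pN^4}} .$$
In Example 1 with $x_j=\frac12$, we have $F_j=\frac13\begin{pmatrix}11/12&1/4\\1/4&9/4\end{pmatrix}$, so $(F_j^{-1})_{11}=27/8$. ∎

*Proof of Theorem 5.2.* Since $m\gtrsim N$, the remainder in (5) is $o_P(N^{-1/2})$. The leading term is an average of $N$ bounded, centered, independent vectors with covariance $L_iL_i^\top$, and $(L_iL_i^\top)_{kk}\ge c$. The vector $w_i$ and the columns of $L_i$ form an $M_i$-orthonormal basis of $\mathbb R^{S_i}$. Hence $L_iL_i^\top=M_i^{-1}-w_iw_i^\top$. Apply the central limit theorem, and use Lemma A.3 for the plug-in variance. ∎
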